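\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{\textbf{Random Reaction Terms Can Replace the Drift Control\\ in Forward Stochastic Parabolic Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear forward stochastic reaction--convection--diffusion systems with no control in the drift. The domain is smooth and bounded, and the first- and second-order coefficients are regular, deterministic and time-independent. The reaction matrix $a(x,W(t))$ is bounded and depends in a $C^1$ way on the current value $\xi=W(t)$ of the Brownian motion. We prove that a control in the diffusion term, acting on the whole domain, gives null and approximate controllability in every time if, for some $\xi$, the matrices $\partial_\xi a(x,\xi)$ have no eigenvalue common to all $x$. Under a local cascade condition, one suitable random entry is enough. A single equation is controllable if and only if $a$ is not the sum of a function of $x$ and a function of $\xi$. If $a$ is periodic in $\xi$ and is random only in a compact subset of an open set $G_0$, the control can be supported in $G_0$. The small-time cost is at most $\exp(CT^{-1}\log^2(1/T))$, and an example shows that this order is optimal for the control acting on the whole domain. The proof rests on an operator-valued weight, obtained from a Riccati equation in the noise variable.
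\end{abstract}

\section{Introduction and Main Results}

A control can enter a stochastic evolution equation through the drift, or through the diffusion term, that is, the coefficient of $dW$. In the controllability theory of parabolic equations these two controls have played very different roles. We refer to \cite{LZ} for a general account.

Tang and Zhang \cite{TZ} proved null controllability for forward equations with random coefficients. They used a localized control in the drift and a second control, acting everywhere, in the diffusion term. Much work has gone into removing the second control. This is possible when the noise coefficient is independent of the space variable \cite{Lu} or, on the torus, analytic in it \cite{LW1}; see also \cite{HP}. It is impossible in general \cite{HL}. L\"u and Wang \cite{LW2} recently showed that the second control turns controls built separately for each sample path into adapted ones. In all these positive results, it is the drift control that steers the state.

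Our starting point is the work of Elgrou, Gregorio and Rhandi \cite{EGR} on two coupled reaction--convection--diffusion equations with random coefficients. They use three controls: one localized in the drift of the first equation, and one in each diffusion term. As in the deterministic theory \cite{GT}, they impose a cascade structure, with a sign condition on the zero-order coupling $a_{21}$ and no first-order coupling $B_{21}$. (First-order couplings can destroy the controllability of deterministic systems \cite{DL}.) They explain the need for such a structure by an example with $a_{21}=0$, in which the control in the diffusion term cannot steer the second component.

The second equation in that example has deterministic coefficients, so the mean of its solution does not feel the control. This argument is not available for random coefficients, and we show that its conclusion then often fails. Spatially nonuniform fluctuations of the reaction term can make the cascade structure unnecessary, and the drift control with it. We know of no earlier null controllability theorem for forward parabolic equations in which no control enters the drift. Such a theorem cannot come from the samplewise method of \cite{LW2}, because the equation attached to a sample path has no control at all.

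Let $G\subset\R^N$ be a bounded connected open set with boundary $\Gamma$ of class $C^\infty$. Let $G_0\subset G$ be nonempty and open, and let $T>0$ and $n\ge1$. Let $W$ be a standard one-dimensional Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. We write $|\cdot|$ and $\ip\cdot\cdot$ for the norm and inner product of $\HH=L^2(G;\R^n)$, and $|\cdot|_O$ for the $L^2$ norm on a subset $O$. The space of adapted square-integrable processes is $L^2_{\mathcal F}(0,T;\HH)$. We consider the system
\begin{equation}\label{sys}
\begin{cases}
dy_i-L_iy_i\,dt=\displaystyle\sum_{j=1}^n\big[a_{ij}(x,W(t))y_j+B_{ij}(x)\cdot\nabla y_j\big]dt+\chi_{G_0}g_i\,dW(t)&\text{in }(0,T)\times G,\\
y=0&\text{on }(0,T)\times\Gamma,\\
y(0)=y_0&\text{in }G,
\end{cases}
\end{equation}
where $1\le i\le n$, $y_0\in\HH$, and $g\in L^2_{\mathcal F}(0,T;\HH)$ is the only control. Our standing assumptions are the following.
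\begin{enumerate}[(1)]
\item $L_i=\dv(\mathsf d_i(x)\nabla\,\cdot)$, where $\mathsf d_i$ is smooth, symmetric and positive definite on $\overline G$, and $B_{ij}\in W^{1,\infty}(G;\R^N)$.
\item The real matrix $a(x,\xi)=(a_{ij}(x,\xi))$ is bounded and measurable on $G\times\R$. It is of class $C^1$ in $\xi$, and $\partial_\xi a$ is continuous on $\overline G\times\R$.
\end{enumerate}

System \eqref{sys} is \emph{null controllable} at time $T$ if for every $y_0$ some control gives $y(T)=0$ almost surely. It is \emph{approximately controllable} at time $T$ if for every $y_0$ the reachable states are dense in $L^2_{\mathcal F_T}(\Omega;\HH)$.

On $H^2\cap H^1_0(G;\R^n)$, define
\[
(A(\xi)v)_j=-L_jv_j+\sum_{i=1}^n\big[\dv(v_iB_{ij})-a_{ij}(\cdot,\xi)v_i\big].
\]
Then \eqref{sys} reads $dy=-A(W)^*y\,dt+\chi_{G_0}g\,dW$, and its adjoint is the backward system
\begin{equation}\label{adj}
d\phi=A(W(t))\phi\,dt+Z\,dW(t),\qquad \phi(T)=\phi_T\in L^2_{\mathcal F_T}(\Omega;\HH).
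\end{equation}
Both are well posed \cite{LZ}. The processes $y$ and $\phi$ belong to $L^2_{\mathcal F}(\Omega;C([0,T];\HH))\cap L^2_{\mathcal F}(0,T;H^1_0)$, we have $Z\in L^2_{\mathcal F}(0,T;\HH)$, and
\begin{equation}\label{dual}
\E\ip{y(T)}{\phi_T}-\ip{y_0}{\phi(0)}=\E\int_0^T\ip{\chi_{G_0}g}{Z}\,dt .
\end{equation}

We use one of the following two conditions on the fluctuations of $a$.
\begin{itemize}
\item[(H1)] \textbf{No common eigenvalue.} There is $\xi_*\in\R$ such that no complex number is an eigenvalue of $\partial_\xi a(x,\xi_*)$ for all $x\in G$.
\item[(H2)] \textbf{One random entry and a local cascade.} Only $a_{11}$ depends on $\xi$. There are $\xi_*\in\R$, $a_0>0$ and an open set $\widetilde G\subset G$ such that $\sigma=\partial_\xi a_{11}(\cdot,\xi_*)$ is not constant in $G$ and not identically zero in $\widetilde G$. Moreover, in $\widetilde G$,
\[
B_{ij}=0\ \ (i>j),\qquad a_{ij}=0\ \ (i>j+1),\qquad \pm a_{j+1,j}\ge a_0\ \ (j<n),
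\]
with a fixed sign for each $j$.
\end{itemize}
Condition (H1) puts no restriction on the $B_{ij}$ or on the deterministic part of $a$. For $n=2$, the last line of (H2) is a local form of the cascade condition of \cite{EGR}. Set
\[
\Phi(\tau)=\tau^{-1}\log^2(e/\tau),\qquad 0<\tau\le1.
\]
Our first main result removes the drift control.

\begin{thm}\label{thm1}
Let $G_0=G$, and assume \textnormal{(H1)} or \textnormal{(H2)}. Then \eqref{sys} is null and approximately controllable at every time $T>0$. A null control can be chosen with
\begin{equation}\label{cost}
\|g\|_{L^2_{\mathcal F}(0,T;\HH)}\le \exp\big(C\Phi(\min\{T,1\})\big)\,|y_0|,
\end{equation}
where $C$ is independent of $T$ and $y_0$.
\end{thm}

The second one localizes the remaining control.

\begin{thm}\label{thm2}
Assume that
\begin{equation}\label{loc}
a\text{ is periodic in }\xi,\quad\text{and}\quad \partial_\xi a(x,\cdot)=0\text{ for $x$ outside a compact set }\mathcal K\subset G_0 .
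\end{equation}
If \textnormal{(H1)} or \textnormal{(H2)} holds, then the conclusions of Theorem \ref{thm1} hold with the control region $G_0$.
\end{thm}

For one equation, the condition is also necessary.

\begin{thm}\label{thm3}
Let $n=1$, and assume either $G_0=G$ or \eqref{loc}. For each $T>0$ the following are equivalent:
\begin{enumerate}[(i)]
\item \eqref{sys} is null controllable at time $T$;
\item \eqref{sys} is approximately controllable at time $T$;
\item $a$ is not of the form $a^{(1)}(x)+a^{(2)}(\xi)$.
\end{enumerate}
\end{thm}

For example, if $0\ne\sigma\in C_c(G_0)$, then the equation
\[
dy-\Delta y\,dt=\sigma(x)\sin(W(t))\,y\,dt+\chi_{G_0}g\,dW(t)
\]
is null controllable in every time by its single localized control. Likewise, the uncontrollable example of \cite{EGR}, with $a_{12}=a_{12}(x)$, satisfies (H1) once $\sigma(x)\sin W(t)$ is added to both diagonal reaction coefficients. It is then controllable even with its drift control switched off.

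The bound \eqref{cost} exceeds the usual parabolic cost $e^{C/T}$. The logarithms cannot be removed from Theorem \ref{thm1}.

\begin{prop}\label{sharp}
Let $n=1$, $G_0=G=(0,\pi)$, $L_1=\partial_x^2$, $B_{11}=0$, $a(x,\xi)=\cos x\,\sin\xi$ and $y_0=\sqrt{2/\pi}\,\sin x$. For all small $T$, every null control has norm at least $\exp(\Phi(T)/2)$.
\end{prop}

\begin{rmk}
These results have no finite-dimensional counterpart. If $A(\xi)$ is a matrix, the equation $\phi'=A(W)\phi$ can be solved forward in time. This gives nonzero solutions of \eqref{adj} with $Z=0$, and \eqref{dual} rules out controllability. In particular, no Galerkin truncation of \eqref{sys} is controllable.
\end{rmk}

\begin{rmk}
Our coefficients have more structure than those of \cite{EGR,TZ}. We do not treat explicit time dependence, or random first- and second-order coefficients. Some structure is needed, since Theorem \ref{thm3} does not extend to all adapted potentials. Let $(\lambda_1,e_1)$ be the first Dirichlet eigenpair of $-\Delta$, let $0\neq\rho\in C_c^\infty(G)$, and put
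\[
\phi=e_1\exp\Big(\lambda_1t+\rho(x)\int_0^t\sin W(r)\,dr\Big),\qquad a=-\frac{\partial_t\phi+\Delta\phi}{\phi}.
\]
This potential is bounded and adapted, and its fluctuations depend on $x$. Yet $(\phi,0)$ solves the adjoint equation.
\end{rmk}

Let us describe the idea behind the proof. A solution of \eqref{adj} with $Z=0$ solves an ill-posed problem along almost every Brownian path. The data for which this is possible with growth at most $e^{\Lambda t}$ should form a finite-dimensional space. This space cannot move with $\xi$, because $\phi$ has no martingale part. It is therefore invariant under the multiplication operator $\partial_\xi A$, which unique continuation forbids.

For null controllability we need a quantitative version in which each application of $\partial_\xi A$ loses only a power of $\Lambda$. We obtain it from the logarithm of the determinant of a solution of a Riccati equation. That step is in the spirit of Moser's logarithmic estimate \cite{Mo} and of the Fisher information identity of \cite{BBP}. The use of elliptic interpolation inequalities goes back to Lebeau and Robbiano \cite{LR}, and the final telescoping argument to Miller \cite{Mi}.

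Section \ref{sec2} constructs the weight that takes the place of a parabolic Carleman weight. Section \ref{sec3} derives the observability inequalities, and Section \ref{sec4} proves the results stated above.

\section{Operator-Valued Weights}\label{sec2}

In this section and the next, (H1) or (H2) is assumed, and $\Lambda$ is a sufficiently large parameter. Constants $C,c>0$ may depend on the system and on fixed auxiliary sets. They never depend on $\Lambda$, on $T$, or on the Galerkin dimension $m$ introduced below. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

\subsection{Preliminary Tools}

Let $D=1-\diag(L_1,\dots,L_n)\ge1$, with Dirichlet conditions, and write $A(\xi)=D+A_1(\xi)$. Multiplying $y$ and $g$ by $e^{-ct}$ replaces $a$ by $a-c$ and does not affect our theorems. We may therefore assume that
\begin{equation}\label{coer}
2\ip{A(\xi)v}{v}\ge\ip{Dv}v+|v|^2,\qquad |A_1(\xi)v|^2+|A_1(\xi)^*v|^2\le c_0\ip{Dv}v .
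\end{equation}
Every average $\mathsf A$ of the operators $A(\xi)$ obeys the same bounds, and hence
\begin{equation}\label{ell}
\|\mathsf A^{-1}\|\le1,\qquad \|v\|_{H^2}\le C|\mathsf Av|,\qquad |D^{-1}\mathsf Av|\le C|v|,\qquad |\mathsf A^{-1}v|\le C|D^{-1}v| .
\end{equation}

The first lemma is the interpolation inequality of \cite{LR}, for systems with diagonal principal part (compare \cite{Le}). We recall its proof to show that the $L_i$ may differ.

\begin{lm}\label{lm:int}
Let $\mathcal U$ be a connected, relatively open subset of $\overline G$. Let $\mathcal C\subset\mathcal U$ be compact, let $O\subset\mathcal U\cap G$ be nonempty and open, and let $\mathcal Z=(-s_0,s_0)\times(\mathcal U\cap G)$ with $s_0>0$. There are $C>0$ and $\theta\in(0,1)$ such that
\[
|\partial_s\Psi(0)|_{\mathcal C}\le C\|\Psi\|_{H^2(\mathcal Z)}^{1-\theta}\Big(|\partial_s\Psi(0)|_O+\|\partial_s^2\Psi-\mathsf A\Psi\|_{L^2(\mathcal Z)}\Big)^{\theta}
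\]
for every average $\mathsf A$ and every $\Psi\in H^2(\mathcal Z;\R^n)$ that is odd in $s$ and vanishes for $x\in\mathcal U\cap\Gamma$.
\end{lm}

\begin{proof}
We use the following local Carleman estimate (\cite{LR}, \cite[Chapter 3]{LLR}). Let $\mathcal P$ be a scalar second-order elliptic operator with smooth real coefficients, near a point $z_0$ in the closure of a smooth domain. Let $\psi$ be smooth with $d\psi(z_0)\ne0$, and let $d\psi(z_0)$ be conormal if $z_0$ is a boundary point. For every large $\mu$, the weight $\varphi=e^{\mu\psi}$ satisfies
\[
\gamma^3\|e^{\gamma\varphi}w\|_{L^2}^2+\gamma\|e^{\gamma\varphi}\nabla w\|_{L^2}^2\le C\|e^{\gamma\varphi}\mathcal Pw\|_{L^2}^2+C\gamma\|e^{\gamma\varphi}\partial_\nu w\|^2_{L^2(\text{boundary})}
\]
for all large $\gamma$ and all $w\in H^2\cap H^1_0$ supported in a small neighborhood of $z_0$. The boundary term can be dropped if $\psi$ increases towards the interior at $z_0$.

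The same weight thus serves for all the operators $\partial_s^2+L_i$. Adding the $n$ estimates and absorbing the lower-order terms, we get the estimate for $\partial_s^2-\mathsf A$, uniformly in $\mathsf A$.

Let $\mathfrak m=\|\Psi\|_{H^2(\mathcal Z)}$, and let $\mathfrak e\le C\mathfrak m$ be the quantity in parentheses in the statement. Call a point \emph{good} if, for some $C$ and $\theta>0$ independent of $\Psi$ and $\mathsf A$, the $H^1$ norm of $\Psi$ in a fixed neighborhood of it is at most $C\mathfrak m^{1-\theta}\mathfrak e^\theta$.

Take $\psi=\psi_0-|z-z_0|^2$ with $\psi_0(z_0)=0$. Apply the estimate to $\rho\Psi$, where $\rho$ is supported in a small ball $B(z_0,r)$ and equals $1$ on $B(z_0,r/2)$. On the support of $\nabla\rho$ we have $\psi\le-r^2/8$ or $\psi_0\ge r^2/8$. Suppose that the points of the domain near $z_0$ with $\psi_0>0$ are good, and that the boundary term is absent or controlled by $\mathfrak e$. Then the $H^1$ norm of $\Psi$ near $z_0$ is at most $Ce^{-c\gamma}\mathfrak m+e^{C\gamma}\mathfrak m^{1-\theta}\mathfrak e^\theta$. Optimizing in $\gamma$ shows that $z_0$ is good.

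We use this three times. The choice $\psi_0=-s$ in the domain $\{s>0\}$, together with oddness, shows that the points of $\{0\}\times O$ are good. Next, a point of $\mathcal Z$ on the boundary of a ball of good points is good, so all of $\mathcal Z$ is good by connectedness. Finally, $\psi_0=\dist(x,\Gamma)$ handles the points with $x\in\mathcal U\cap\Gamma$. To conclude, cover $\{0\}\times\mathcal C$ by finitely many of the resulting neighborhoods, and apply $|u(0)|^2\le2\|u\|_{L^2}\|\partial_su\|_{L^2}$ to a cut-off of $\partial_s\Psi$.
\end{proof}

Set $\ell=\Lambda^{-2-N/2}$ and $I=[\xi_*,\xi_*+\ell]$. Fix a probability density $\varrho_1\in C_c^\infty(0,1)$, put $\varrho(\xi)=\ell^{-1}\varrho_1((\xi-\xi_*)/\ell)$, and define
\begin{equation}\label{AV}
\bar A=\int_I\varrho(\xi)A(\xi)\,d\xi,\qquad V=\int_I\varrho'(\xi)A(\xi)\,d\xi .
\end{equation}
The operator $V$ is multiplication by the matrix $V(x)=\int\varrho(\xi)\,\partial_\xi a(x,\xi)^\top d\xi$. As $\Lambda\to\infty$, it converges uniformly to $S(x)=\partial_\xi a(x,\xi_*)^\top$. The next lemma limits how close a space of low-frequency functions can be to being invariant under both $\bar A$ and $V$.

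\begin{lm}\label{lm:rig}
Let $C_0>0$. Let $\mathcal E\subset H^2\cap H_0^1$ be a finite-dimensional subspace of $\HH$ with orthogonal projection $\Pi$, and let $|\cdot|_*$ be a norm on $\mathcal E$. Assume that for all $v\in\mathcal E$ and $\mathcal T\in\{\bar A,V\}$,
\begin{gather}
\ip{Dv}v\le C_0\Lambda|v|^2,\qquad |Dv|\le\Lambda^{C_0}|v|,\label{bern}\\
|\Pi\mathcal Tv|_*+|D^{-1}(1-\Pi)\mathcal Tv|\le\Lambda^{C_0}|v|_* .\label{inv}
\end{gather}
If $\Lambda\ge C$, then $|v|\le\Lambda^{C\sqrt\Lambda}|v|_*$ on $\mathcal E$. Here $C$ depends only on $C_0$ and the system.
\end{lm}

\begin{proof}
\textbf{Step 1. A spectral inequality.} We show that for each ball $O\subset G$,
\begin{equation}\label{spec}
|v|\le e^{C\sqrt\Lambda}|v|_O+\Lambda^{C\sqrt\Lambda}|v|_*,\qquad v\in\mathcal E .
\end{equation}
Let $v^{(j)}=(\Pi\bar A)^jv$. By \eqref{bern}, $|v^{(j)}|\le(C\Lambda)^j|v|$. By \eqref{ell} and \eqref{inv},
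\[
|\bar A^{-1}v^{(j+1)}-v^{(j)}|=|\bar A^{-1}(1-\Pi)\bar Av^{(j)}|\le\Lambda^{C(j+1)}|v|_* .
\]
Let $k=\lceil\kappa\sqrt\Lambda\rceil$, with $\kappa\geq 1$ to be fixed, and let $w=\bar A^{-k}v^{(k)}$. Since $\|\bar A^{-1}\|\le1$, we get
\[
|\bar A^jw-v^{(j)}|\le\mathfrak r:=\Lambda^{Ck}|v|_*,\qquad 0\le j\le k .
\]
We may assume $|v|>2\mathfrak r$. Then $|v|\le2|w|$ and $|\bar A^jw|\le3(C\Lambda)^j|w|$ for $j\le k$. Put
\[
\Psi(s)=\sum_{j<k}\frac{s^{2j+1}}{(2j+1)!}\bar A^jw,\qquad\text{so that}\qquad \partial_s^2\Psi-\bar A\Psi=-\frac{s^{2k-1}}{(2k-1)!}\bar A^kw .
\]
On $(-1,1)\times G$, the $H^2$ norm of $\Psi$ is at most $e^{C\sqrt\Lambda}|w|$, with $C$ independent of $\kappa$. For large $\kappa$, the $L^2$ norm of $\partial_s^2\Psi-\bar A\Psi$ is at most $e^{-k}|w|$. Lemma \ref{lm:int} with $\mathcal U=\mathcal C=\overline G$ gives
\[
|w|\le e^{C\sqrt\Lambda}\big(|w|_O+e^{-k}|w|\big).
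\]
Fix $\kappa$ large enough to absorb the last term. Since $|w-v|\le\mathfrak r$, \eqref{spec} follows.

\smallskip\noindent\textbf{Step 2. Polynomials in $V$.} Call a quantity $\mathfrak n(v)\geq0$ \emph{negligible} if for every $\kappa$ there is $C_\kappa$ such that
\[
\mathfrak n(v)\le e^{-\kappa\sqrt\Lambda}|v|+\Lambda^{C_\kappa\sqrt\Lambda}|v|_*\qquad\text{for }v\in\mathcal E,\ \Lambda\ge C_\kappa .
\]
Sums of negligible quantities are negligible. If $\mathfrak n(v)$ is negligible, so are $e^{C\sqrt\Lambda}\mathfrak n(v)$, $\mathfrak n(\Pi\bar Av)$ and $(|v|\mathfrak n(v))^{1/2}$. It suffices to prove that $|v|$ is negligible.

Under (H1), choose $x_1,\dots,x_r\in G$ such that the characteristic polynomials $p_i$ of the $S(x_i)$ have no common root, and set $p_0=1$. Under (H2), we have $V=\diag(\sigma_\Lambda,0,\dots,0)$ with $\sigma_\Lambda\to\sigma$. In this case take $r=2$, choose $x_1,x_2$ with $\sigma(x_1)\ne\sigma(x_2)$, and set $p_i(z)=z-\sigma(x_i)$ and $p_0(z)=z$.

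Let $U=\Pi V|_{\mathcal E}$, so that $\|U\|\le C$. Raising a B\'ezout identity $\sum_{i=1}^r q_ip_i=1$ to the power $rk$ gives $\sum_i q_{i,k}p_i^k=1$, with polynomials $q_{i,k}$ such that $\|q_{i,k}(U)\|\le C_1^k$. Hence
\begin{equation}\label{bez}
|p_0(U)v|\le C_1^k\sum_{i=1}^r|(p_0p_i^k)(U)v| .
\end{equation}

Now let $\kappa\ge1$ be arbitrary, $k=\lceil\kappa\sqrt\Lambda\rceil$, $\delta=1/(eC_1)$ and $\eta=\Lambda^{-k}$. A subscript $\eta$ denotes convolution in $x$ with a standard mollifier of radius $\eta$. By continuity, and by the Cayley--Hamilton theorem in case (H1), there are fixed balls $O_i\Subset G$ centered at $x_i$ such that for large $\Lambda$,
\[
\|(p_0p_i^k)(V_\eta(x))\|\le C\delta^k,\qquad x\in O_i .
\]
On $O_i$ we have
\[
Uv-V_\eta v=\big[Uv-(Uv)_\eta\big]+\big[(Vv)_\eta-V_\eta v\big]-\big((1-\Pi)Vv\big)_\eta .
\]
The two brackets have norms at most $\eta|\nabla Uv|$ and $C\eta|\nabla v|$. By duality, the last term has norm at most $C\eta^{-2}|D^{-1}(1-\Pi)Vv|$. Thus
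\[
|Uv-V_\eta v|_{O_i}\le C\eta\sqrt\Lambda\,|v|+\eta^{-2}\Lambda^C|v|_* .
\]
The polynomial $p_0p_i^k$ has degree at most $Ck$ and coefficients of size at most $C^k$. Using $U^j-V_\eta^j=\sum_{l<j}V_\eta^{j-1-l}(U-V_\eta)U^l$ on $O_i$, we obtain
\[
|(p_0p_i^k)(U)v|_{O_i}\le\big(C\delta^k+C^k\eta\sqrt\Lambda\big)|v|+\Lambda^{Ck}|v|_*\le C\delta^k|v|+\Lambda^{Ck}|v|_* .
\]
Also $|(p_0p_i^k)(U)v|_*\le\Lambda^{Ck}|v|_*$. Applying \eqref{spec} to each term of \eqref{bez} yields
\[
|p_0(U)v|\le e^{C\sqrt\Lambda-k}|v|+\Lambda^{Ck}|v|_*,
\]
with $C$ independent of $\kappa$. So $|p_0(U)v|$ is negligible. This proves the lemma under (H1).

\smallskip\noindent\textbf{Step 3. The cascade.} Assume (H2), so that $|Uv|$ is negligible. Let $(\mathbf e_j)$ be the standard basis of $\R^n$. Choose a ball in $\widetilde G$ on which $\sigma$ is bounded away from zero. Let $\rho$ be a cut-off supported in it and equal to $1$ on a smaller ball $O_1'$. For $\psi=\rho^2v_1\mathbf e_1$, \eqref{bern} gives $|D\psi|\le\Lambda^C|v|$. Hence
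\[
c\,|v_1|_{O'_1}^2\le|\ip{Vv}\psi|\le|Uv||\psi|+|D^{-1}(1-\Pi)Vv||D\psi|\le\Lambda^C|v|\big(|Uv|+|v|_*\big),
\]
and $|v_1|_{O_1'}$ is negligible.

Suppose that $\mathfrak n(v)=\sum_{i\le j}|v_i|_{O'_j}$ is negligible, where $j<n$ and $O_j'\subset\widetilde G$ is a ball. Take a cut-off $\rho$ supported in $O'_j$ and equal to $1$ on a ball $O'_{j+1}$, and let $\psi=\rho^2v_{j+1}\mathbf e_j$. As above,
\[
|\ip{\bar Av}\psi|\le\Lambda^C|v|\big(\mathfrak n(\Pi\bar Av)+|v|_*\big).
\]
On the other hand, (H2) gives
\[
\ip{\bar Av}\psi=\sum_{i\le j}\int_{O_j'}v_i\,(\bar A^*\psi)_i\,dx-\int_G a_{j+1,j}\,\rho^2v_{j+1}^2\,dx ,
\]
and the sum is at most $\Lambda^C|v|\mathfrak n(v)$ in absolute value. Therefore $|v_{j+1}|_{O'_{j+1}}$ is negligible. By induction $|v|_{O_n'}$ is negligible, and so is $|v|$ by \eqref{spec}.
\end{proof}

\subsection{A Riccati Equation in the Noise Variable}

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $D$. Let $\pi_m$ be the orthogonal projection onto the span $\HH_m$ of the first $m$ eigenfunctions. On $\HH_m$, set
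\[
A_m(\xi)=\pi_mA(\xi)\pi_m,\qquad \widehat A=A_m-\Lambda,\qquad F=2\Lambda\,\mathbf 1_{[0,4\Lambda]}(D),\qquad\varepsilon=e^{-\Lambda},\qquad\beta=e^{2\Lambda}.
\]
We keep the notation $D$ and $A_1$ for the compressions of these operators to $\HH_m$. By \eqref{coer} and Weyl's bound,
\begin{equation}\label{F}
\widehat A+\widehat A^*+F\ge\tfrac12D,\qquad \tr F\le C\Lambda^{1+N/2}.
\end{equation}

Fix $b>|\xi_*|+1$. From now on, constants may depend on $b$. On $[-b,b]$, put
\[
\omega=\frac{\pi}{2b},\qquad h(\xi)=\cos(\omega\xi),\qquad \mathcal Gu=\frac{(h^2u')'}{2h^2}=\frac{(hu)''+\omega^2hu}{2h}.
\]
We regard $\xi$ as the signed distance to the equator on the three-dimensional sphere $\mathbb S$ of radius $1/\omega$. Then $2\mathcal G$ is the Laplacian of $\mathbb S$ acting on functions of $\xi$, and $h^2d\xi$ is proportional to the volume. Thus the endpoints $\pm b$ need no separate treatment in the maximum principle or in integrations by parts.

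We look for a symmetric operator $K(\xi)$ on $\HH_m$ which solves
\begin{equation}\label{ric}
\mathcal GK=\mathcal N(\xi,K):=Q\widehat AK+K\widehat A^*Q-QFQ+\varepsilon K^2,\qquad\text{where }Q=1-K .
\end{equation}
We shall often use the formula
\begin{equation}\label{quad}
\ip{\mathcal Nu}u=2\ip{\widehat AKu}{Qu}-\ip{FQu}{Qu}+\varepsilon|Ku|^2 .
\end{equation}

\begin{lm}\label{lm:ric}
For large $\Lambda$ and every $m$, equation \eqref{ric} has a solution of class $C^2$ on $\mathbb S$ with
\begin{equation}\label{Kb}
0\le K\le\beta(D+\beta)^{-1},\qquad K\le C\Lambda D^{-1}.
\end{equation}
In particular $Q\geq(1+\beta)^{-1}$. Moreover, with $J=Q^{-1/2}Q'Q^{-1/2}$,
\begin{gather}
\int_{-b}^b\Big(\|J\|_2^2+\tr(DK)+\varepsilon\tr(Q^{-1}K^2)\Big)h^2\,d\xi\le C\Lambda^{1+N/2},\label{logdet}\\
\int_{-b}^b\|DK\|_2^2\,h^2\,d\xi\le\Lambda^C.\label{H2}
\end{gather}
\end{lm}

\begin{proof}
\textbf{Step 1. Existence.} We use an invariant region, as in \cite{We}. Let $K^\sharp=\beta(D+\beta)^{-1}$. If $Ku=0$, then $\ip{\mathcal Nu}u\le0$ by \eqref{quad}. If $Ku=K^\sharp u=v$, then $Qu=Dv/\beta$. Since $2\ip{\widehat Av}{Dv}\ge|Dv|^2-C\Lambda^2|v|^2$, in this case
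\[
\beta\ip{\mathcal Nu}u\ge(1-2\Lambda/\beta)|Dv|^2+(e^\Lambda-C\Lambda^2)|v|^2\ge0 .
\]
Let $\mathsf p$ be the nearest-point projection, for $\|\cdot\|_2$, onto the compact convex set $\{0\le K\le K^\sharp\}$. By Schauder's fixed point theorem, the equation
\[
\mathcal GK-K=\mathcal N(\xi,\mathsf pK)-\mathsf pK
\]
has a $C^1$ solution on $\mathbb S$ depending only on $\xi$. The right-hand side is then Lipschitz, so $K$ is $C^2$.

Suppose that $\|K-\mathsf pK\|_2$ has a positive maximum at $\xi_1$, and let $\nu=(K-\mathsf pK)(\xi_1)$. This is an outer normal at $\mathsf pK(\xi_1)$. The convex set is the intersection of two cones whose interiors meet. Hence $\nu=\nu_+-\nu_-$, where $\nu_\pm\ge0$ have ranges in $\ker(K^\sharp-\mathsf pK(\xi_1))$ and $\ker\mathsf pK(\xi_1)$ respectively. The two sign conditions above give $\tr(\nu\,\mathcal GK(\xi_1))\ge\|\nu\|_2^2>0$. But
\[
\tr\big(\nu(K(\xi)-\mathsf pK(\xi_1))\big)\le\tr\big(\nu(K(\xi)-\mathsf pK(\xi))\big)\le\|\nu\|_2^2,
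\]
with equality at $\xi_1$. So $\tr(\nu K)$ has a maximum at $\xi_1$, a contradiction. Thus $K=\mathsf pK$, and $K$ solves \eqref{ric}.

\smallskip\noindent\textbf{Step 2. The second bound in \eqref{Kb}.} We slide a barrier modelled on the Dirichlet quotient estimate of \cite{BT}. For $0\le t\le1$, define $s_t$, $\mu_t$ and $K_t^\sharp$ by
\[
s_t=4\Lambda e^{(c_0+1)(1-t)},\qquad \mu_0=2s_0,\qquad \frac{\dot\mu_t}{\mu_t}=2(s_t-\Lambda)-c_0,\qquad K_t^\sharp=\Big(1+\frac{D-s_t}{\mu_t}\Big)^{-1}.
\]
For large $\Lambda$ we have $\mu_t\ge2s_t$ and $\mu_1\ge\beta$. Hence $K_1^\sharp>K^\sharp\geq K$. We claim that $K_t^\sharp>K(\xi)$ for all $t$ and $\xi$.

Otherwise, let $t<1$ be the largest time at which this fails. Then $K_t^\sharp\ge K$ everywhere, and $K(\xi_1)u=K_t^\sharp u=v\ne0$ for some $\xi_1$ and $u$. With $z=(D-s_t)v$ we have $Q(\xi_1)u=z/\mu_t$. The function $\ip{Ku}u$ is maximal at $\xi_1$, and $\partial_t\ip{K^\sharp_tu}u\ge0$. By \eqref{quad} and $\|F\|\le\mu_t$, these two facts give
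\[
2\ip{\widehat Av}z-|z|^2\le0\le\frac{\dot\mu_t}{\mu_t}\ip vz+\dot s_t|v|^2 .
\]
However, $\widehat Av=z+(s_t-\Lambda)v+A_1v$ and $|A_1v|^2\le c_0(\ip vz+s_t|v|^2)$. Therefore
\[
2\ip{\widehat Av}z-|z|^2\ge2(s_t-\Lambda)\ip vz-|A_1v|^2\ge\frac{\dot\mu_t}{\mu_t}\ip vz+\dot s_t|v|^2+s_t|v|^2>0 .
\]
This contradiction proves the claim. At $t=0$ it gives $K\le2s_0(D+s_0)^{-1}\le C\Lambda D^{-1}$.

\smallskip\noindent\textbf{Step 3. The integral bounds.} Since $\mathcal GQ=-\mathcal N$, we have
\begin{align*}
\mathcal G\log\det Q&=-\tr(Q^{-1}\mathcal N)-\tfrac12\|J\|_2^2\\
&=\tr F-\tr\big((\widehat A+\widehat A^*+F)K\big)-\varepsilon\tr(Q^{-1}K^2)-\tfrac12\|J\|_2^2 .
\end{align*}
The left-hand side has integral zero on $\mathbb S$. With \eqref{F}, this proves \eqref{logdet}.

Next write $\mathcal N=DK+KD+\mathcal R$, where
\[
\mathcal R=(A_1-\Lambda)K+K(A_1^*-\Lambda)-K(\widehat A+\widehat A^*)K-QFQ+\varepsilon K^2 .
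\]
Since $K^2\le K$, we have $\|D^{1/2}K\|^2\le C\Lambda$ and $\|D^{1/2}K\|_2^2\le\tr(DK)$. Thus $\|\mathcal R\|_2^2\le\Lambda^C(1+\tr(DK))$. Moreover,
\[
\int\tr\big((\mathcal GK)(DK+KD)\big)h^2\,d\xi=-\int\tr(K'DK')\,h^2\,d\xi\le0 .
\]
Pairing \eqref{ric} with $DK+KD$ therefore gives $\int\|DK+KD\|_2^2h^2\le\int\|\mathcal R\|_2^2h^2\le\Lambda^C$. In an eigenbasis of $D$ one sees that $\|DK\|_2\le\|DK+KD\|_2$, and \eqref{H2} follows.
\end{proof}

So far $Q$ is only known to be at least of order $e^{-2\Lambda}$. The next lemma is the main step, and it is where the dependence of $a$ on $\xi$ is used.

\begin{lm}\label{lm:key}
If $\Lambda$ is large and $\lambda_{m+1}\ge e^\Lambda$, then $Q(\xi_0)\ge\Lambda^{-C\sqrt\Lambda}$ for some $\xi_0\in I$.
\end{lm}

\begin{proof}
\textbf{Step 1. A Harnack inequality and the space $\mathcal E$.} We have $h\ge c$ on $I$. By \eqref{H2}, there is $\xi_0\in I$ with $\|DK(\xi_0)\|_2\le\Lambda^C$. A subscript $0$ on an operator denotes its value at $\xi_0$. Let $\Pi=\mathbf 1_{[1/2,1]}(K_0)$, and let $\mathcal E$ be its range. From $\Pi\le2K_0$, \eqref{Kb} and the choice of $\xi_0$,
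\begin{equation}\label{Pi}
\|D^{1/2}\Pi\|^2\le C\Lambda,\qquad \|D\Pi\|_2\le2\|DK_0\|_2\le\Lambda^C,\qquad\dim\mathcal E=\|\Pi\|_2^2\le\Lambda^C .
\end{equation}
In particular \eqref{bern} holds.

Put $R=Q^{-1}$ and $P=R-1=R^{1/2}KR^{1/2}$. Then $P'=R'=-R^{1/2}JR^{1/2}$. Below, $L^p(I)$ norms of operator-valued functions are taken with respect to $\|\cdot\|_2$. By \eqref{logdet} and the choice of $\ell$,
\[
\|J\|_{L^1(I)}\le\ell^{1/2}\|J\|_{L^2(I)}\le C\Lambda^{-1/2}.
\]
Since $|\partial_\xi\log\ip{Ru}u|\le\|J\|$ for $u\ne0$, it follows that $R\le2R_0$ on $I$. Define
\[
M=P+D^2,\qquad \widetilde M=M_0^{-1/2}MM_0^{-1/2},\qquad |u|_*=|M_0^{-1/2}u|\quad(u\in\HH_m).
\]
We have $M_0\ge R_0$ and $M_0\ge D^2$, and $R_0\le2$ on the range of $1-\Pi$. So on $I$,
\begin{equation}\label{three}
\|M_0^{-1/2}R^{1/2}\|^2\le2,\qquad\|M_0^{-1/2}D\|\le1,\qquad\|(1-\Pi)R^{1/2}\|\le2 .
\end{equation}
In particular $\|\widetilde M'\|_2\le2\|J\|_2$. As $\widetilde M(\xi_0)=1$,
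\begin{equation}\label{Mt}
\sup_I\|\widetilde M-1\|\le\ell^{1/2}\|\widetilde M'\|_{L^2(I)}\le C\Lambda^{-1/2}.
\end{equation}

\smallskip\noindent\textbf{Step 2. The equation in the norm $|\cdot|_*$.} From $\mathcal GR=R\mathcal NR+R'QR'$ we obtain
\[
A_mP+PA_m^*=\tfrac12P''+R^{1/2}YR^{1/2},\qquad Y=-\frac{h'}hJ-J^2+2\Lambda K+Q^{1/2}FQ^{1/2}-\varepsilon Q^{-1}K^2 .
\]
The Hilbert--Schmidt norm of a nonnegative operator is at most its trace. Hence \eqref{F} and \eqref{logdet} give $\|Y\|_{L^1(I)}+\|K\|_{L^1(I)}\le\Lambda^C$. Let
\[
X(\xi)=M_0^{-1/2}A_m(\xi)\Pi M_0^{1/2}.
\]
Then
\[
X\widetilde M-M_0^{-1/2}A_mPM_0^{-1/2}=M_0^{-1/2}A_m\Big(\Pi D^2-(1-\Pi)R^{1/2}KR^{1/2}\Big)M_0^{-1/2}.
\]
By \eqref{three} and $\|D^{-1}A_m\|\le C$, the right-hand side has Hilbert--Schmidt norm at most $C(\|\Pi D\|_2+\|K\|_2)$. Consequently,
\begin{equation}\label{X}
X\widetilde M+\widetilde MX^*=\tfrac12\widetilde M''+Y_1,\qquad\|Y_1\|_{L^1(I)}\le\Lambda^C .
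\end{equation}

\smallskip\noindent\textbf{Step 3. A polynomial bound for averages of $X$.} Let $\mathcal X$ and $\mathcal A$ be the primitives of $X$ and $A_m$ with mean zero on $I$. By \eqref{X},
\[
\big(\mathcal X\widetilde M+\widetilde M\mathcal X^*-\tfrac12\widetilde M'\big)'=Y_1+\mathcal X\widetilde M'+\widetilde M'\mathcal X^* .
\]
Thus $\mathcal X+\mathcal X^*$ differs by a constant from
\[
\tfrac12\widetilde M'-\mathcal X(\widetilde M-1)-(\widetilde M-1)\mathcal X^*+\int_{\xi_0}^{\xi}\big(Y_1+\mathcal X\widetilde M'+\widetilde M'\mathcal X^*\big).
\]
Subtracting the mean does not increase an $L^2$ norm, so \eqref{Mt} gives
\[
\|\mathcal X+\mathcal X^*\|_{L^2(I)}\le\Lambda^C+C\Lambda^{-1/2}\|\mathcal X\|_{L^2(I)} .
\]
To control the skew-symmetric part, we use the identity
\[
2\|\mathcal X\|_2^2=\|\mathcal X+\mathcal X^*\|_2^2-2\tr\mathcal X^2 .
\]
The trace is invariant under conjugation, so $|\tr\mathcal X^2|=|\tr\big((\Pi\mathcal A\Pi)^2\big)|\le\Lambda^C$ by \eqref{Pi}. For large $\Lambda$ we conclude that $\|\mathcal X\|_{L^2(I)}\le\Lambda^C$. Since $\int\varrho X=-\int\varrho'\mathcal X$ and $\int\varrho'X=-\int\varrho''\mathcal X$, both integrals have norm at most $\Lambda^C$. By \eqref{AV}, this implies
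\begin{equation}\label{Tb}
|\pi_m\mathcal Tv|_*\le\Lambda^C|v|_*,\qquad v\in\mathcal E,\quad\mathcal T\in\{\bar A,V\}.
\end{equation}

\smallskip\noindent\textbf{Step 4. Conclusion.} On $\HH_m$ we have
\[
\|D^{-1}(1-\Pi)M_0^{1/2}\|^2\le\|(1-\Pi)P_0\|+\|D(1-\Pi)D^{-1}\|^2\le1+(1+\|D\Pi\|)^2 .
\]
Hence $|(1-\Pi)u|_*\le|D^{-1}(1-\Pi)u|\le\Lambda^C|u|_*$ for $u\in\HH_m$. Taking $u=\pi_m\mathcal Tv$ and using \eqref{Tb}, we get
\[
|\Pi\mathcal Tv|_*+|D^{-1}(\pi_m-\Pi)\mathcal Tv|\le\Lambda^C|v|_* .
\]
For $v\in\mathcal E$ we also have $|v|^2\le|v|_*|M_0^{1/2}v|\le(\beta+\Lambda^C)^{1/2}|v|_*|v|$, so $|v|\le2e^\Lambda|v|_*$. Therefore
\[
|D^{-1}(1-\pi_m)\mathcal Tv|\le\lambda_{m+1}^{-1}\Lambda^C|v|\le\Lambda^C|v|_* .
\]
This proves \eqref{inv}. Lemma \ref{lm:rig} and $M_0^{-1}\le Q_0$ now give $|v|^2\le\Lambda^{C\sqrt\Lambda}\ip{Q_0v}v$ on $\mathcal E$. Finally, $\mathcal E$ is invariant under $Q_0$, and $Q_0\ge1/2$ on its orthogonal complement in $\HH_m$.
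\end{proof}

\subsection{Main Weighted Inequality}

\begin{thm}\label{weight}
If $\Lambda$ is large and $\lambda_{m+1}\ge e^\Lambda$, there is a $C^2$ function $\Theta$ on $[-b,b]$, with values in the symmetric operators on $\HH_m$, such that
\begin{equation}\label{wt}
\Lambda^{-C\sqrt\Lambda}\,h\le\Theta\le h,\qquad \tfrac12\Theta''+A_m^*\Theta+\Theta A_m\ge\Lambda\Theta+\tfrac12\Theta D\Theta .
\end{equation}
\end{thm}

\begin{proof}
We first extend the bound of Lemma \ref{lm:key} to all $\xi$. The function $z(\xi)=\sinh(3\sqrt\Lambda(b-\xi))/h(\xi)$ is smooth on the spherical cap $\{\xi\ge\xi_0\}$. It satisfies $z\ge c$, $z(\xi_0)\le e^{C\sqrt\Lambda}$ and $\mathcal Gz\ge\frac92\Lambda z$.

Let $\gamma>0$ be the largest number such that $Q\ge\gamma z$ on the cap. There are a point $\xi_1$ and a unit vector $u$ with $Q(\xi_1)u=qu$, where $q=\gamma z(\xi_1)$. If $\xi_1\ne\xi_0$, then $\ip{Qu}u-\gamma z$ has an interior minimum at $\xi_1$. At that point, \eqref{quad} and \eqref{coer} give
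\[
\tfrac92\Lambda q\le\ip{\mathcal GQ\,u}u\le-2q(1-q)\ip{\widehat Au}u+q^2\ip{Fu}u\le2\Lambda q ,
\]
which is impossible. So $\xi_1=\xi_0$, and $\gamma\ge\Lambda^{-C\sqrt\Lambda}$ by Lemma \ref{lm:key}. The opposite cap is treated in the same way. Hence $Q\ge\Lambda^{-C\sqrt\Lambda}\ge\varepsilon$ on $[-b,b]$.

By \eqref{ric} and \eqref{F},
\[
\mathcal GQ+\widehat A^*Q+Q\widehat A=Q(\widehat A+\widehat A^*+F)Q-\varepsilon K^2\ge\tfrac12QDQ-Q .
\]
Put $\Theta=hQ$. Since $\frac12\Theta''=h\,\mathcal GQ-\frac12\omega^2\Theta$ and $h\ge h^2$, we obtain \eqref{wt} once $\Lambda\ge1+\omega^2/2$.
\end{proof}

\section{Observability Results}\label{sec3}

Extend $h$ and $\Theta$ by zero outside $[-b,b]$. For a solution $(\phi,Z)$ of \eqref{adj}, set
\[
\mathcal I(t)=\begin{cases}\E\big[h(W(t))|\phi(t)|^2\big]&\text{in the setting of Theorem \ref{thm1}},\\[2pt]
\E|\phi(t)|^2&\text{in the setting of Theorem \ref{thm2}}.\end{cases}
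\]

\begin{prop}\label{weak}
For all large $\Lambda$ and $0\le s<t\le T$,
\begin{equation}\label{weakobs}
\Lambda^{-C\sqrt\Lambda}\,\mathcal I(s)\le e^{-\Lambda(t-s)}\mathcal I(t)+\E\int_s^t|Z|^2\,dr .
\end{equation}
\end{prop}

\begin{proof}
We first remove the martingale part of $\phi$. Let $d\zeta=-D\zeta\,dr+Z\,dW$ with $\zeta(s)=0$. Then
\[
\E|\zeta(t)|^2+2\E\int_s^t|D^{1/2}\zeta|^2dr=\E\int_s^t|Z|^2dr .
\]
The process $\psi=\pi_m(\phi-\zeta)$ is absolutely continuous, and
\[
\psi'=A_m(W)\psi+f,\qquad f=\pi_mA_1(W)(1-\pi_m)\phi+(A_m(W)+D)\pi_m\zeta .
\]
By \eqref{coer}, $|D^{-1/2}f|\le C(|(1-\pi_m)\phi|+|D^{1/2}\zeta|)$.

Apply It\^o's formula to $e^{-\Lambda(r-s)}\ip{\Theta(W(r))\psi(r)}{\psi(r)}$, from $s$ until the first time $r\geq s$ at which $|W(r)|\ge b$ or $r=t$. The stochastic integral has mean zero by the Burkholder--Davis--Gundy inequality, since $\E\sup_r|\psi(r)|^2<\infty$. By \eqref{wt}, the drift is at least
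\[
e^{-\Lambda(r-s)}\Big(\tfrac12|D^{1/2}\Theta\psi|^2+2\ip{\Theta\psi}f\Big)\ge-2|D^{-1/2}f|^2 .
\]
As $\Theta(\xi)=0$ for $|\xi|\geq b$, we get
\[
\Lambda^{-C\sqrt\Lambda}\,\E\big[h(W(s))|\pi_m\phi(s)|^2\big]\le e^{-\Lambda(t-s)}\E\big[h(W(t))|\psi(t)|^2\big]+2\E\int_s^t|D^{-1/2}f|^2dr .
\]
Letting $m\to\infty$ and enlarging $C$ gives \eqref{weakobs} for the first choice of $\mathcal I$.

If $a$ has period $p$, take $b>|\xi_*|+1+2p$. Repeat the argument on the event $\{jp\le W(s)<(j+1)p\}\in\mathcal F_s$, with the weight $\Theta(\cdot-jp)$. On this event $h(W(s)-jp)\ge1/2$, while $h\le1$ everywhere. Summing over $j\in\mathbb Z$ gives \eqref{weakobs} for the second choice.
\end{proof}

To localize the observation we need a unique continuation estimate at a single time. Its proof uses elliptic continuation, in the manner of Lin \cite{Lin}.

\begin{lm}\label{lm:loc}
Let $\mathcal K\subset G_0$ be compact and nonempty, and let $\mathsf A=A(0)$. There are $C>0$ and $\theta\in(0,1)$ with the following property. Let $0<\tau\le1$ and $u\in\HH$, and let $f\in L^2(0,\tau;\HH)$ vanish outside $\mathcal K$. Then
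\[
z=e^{-\tau\mathsf A}u+\int_0^\tau e^{-r\mathsf A}f(r)\,dr\qquad\text{satisfies}\qquad |z|\le e^{C/\tau}|z|_{G_0}^\theta\big(|u|+\|f\|_{L^2(0,\tau;\HH)}\big)^{1-\theta}.
\]
\end{lm}

\begin{proof}
Let $\mathfrak m=|u|+\|f\|_{L^2(0,\tau;\HH)}$ and $\varphi=\dist(\cdot,\mathcal K)$. Choose $d>0$ with $\{\varphi\le3d\}\subset G_0$, and set $\mathcal U_j=\overline G\cap\{\varphi>jd\}$.

The semigroup generated by $-\mathsf A$ is analytic in the right half-plane. For $|\vartheta|\le\pi/4$, $\mu\ge0$ and $w(r)=\exp(-re^{i\vartheta}\mathsf A)v$, integration by parts gives the Gaffney estimate
\[
\frac d{dr}|e^{\mu\varphi}w|^2\le C(1+\mu^2)|e^{\mu\varphi}w|^2 .
\]
If $v$ is supported in $\mathcal K$, optimizing in $\mu$ yields $|w(r)|_{\mathcal U_1}\le Ce^{-c/r}|v|$ for $r\le2$. Cauchy's formula then gives, for $r\le1$,
\[
|\mathsf A^je^{-r\mathsf A}v|_{\mathcal U_1}\le Cj!\,(2/r)^je^{-c/r}|v|\le C^{j+1}(j!)^2|v| .
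\]
Similarly, $|\mathsf A^je^{-\tau\mathsf A}u|\le Cj!(2/\tau)^j|u|\le C^{j+1}(j!)^2e^{1/\tau}|u|$. By local elliptic regularity, bounds of the same form hold in $H^2(\mathcal U_2\cap G)$. Hence the functions
\[
z_j=\mathsf A^je^{-\tau\mathsf A}u+\int_0^\tau\mathsf A^je^{-r\mathsf A}f(r)\,dr
\]
are well defined in this space, with norm at most $C^{j+1}(j!)^2e^{1/\tau}\mathfrak m$. They vanish on $\Gamma$ and satisfy $\mathsf Az_j=z_{j+1}$.

For a fixed small $s_0$, the series $\Psi=\sum_j s^{2j+1}z_j/(2j+1)!$ therefore converges in $H^2((-s_0,s_0)\times(\mathcal U_2\cap G))$, with norm at most $Ce^{1/\tau}\mathfrak m$. It solves $\partial_s^2\Psi=\mathsf A\Psi$, and $\partial_s\Psi(0)=z$.

Since $\overline G$ is connected, each component of $\mathcal U_2$ has a limit point with $\varphi=2d$, and so meets $G_0$. Finitely many components cover $\overline G\setminus G_0$, and each meets it in a compact set. Apply Lemma \ref{lm:int} in these components. As $|z|_{G_0}\le C\mathfrak m$, we may use the smallest of the resulting exponents.
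\end{proof}

\begin{prop}\label{obs}
Under the assumptions of Theorem \ref{thm1} or Theorem \ref{thm2}, every solution of \eqref{adj} satisfies
\[
\mathcal I(s)\le\exp\big(C\Phi(\min\{T-s,1\})\big)\,\E\int_s^T|Z|_{G_0}^2\,dt,\qquad0\le s<T .
\]
\end{prop}

\begin{proof}
\textbf{Step 1. One time step.} We claim that there are constants $0<\alpha_1<\alpha_2$ such that
\begin{equation}\label{step}
e^{-\alpha_1\Phi(\tau)}\mathcal I(s)\le e^{-\alpha_2\Phi(\tau)}\mathcal I(s+\tau)+\E\int_s^{s+\tau}|Z|_{G_0}^2\,dt
\end{equation}
whenever $0<\tau\le1$ and $s+\tau\le T$. Take $\Lambda=\kappa\Phi(\tau)/\tau$ in \eqref{weakobs}. Then $\Lambda\tau=\kappa\Phi(\tau)$, while $\sqrt\Lambda\log\Lambda\le\sqrt\kappa\,(4+\log\kappa)\Phi(\tau)$. Fixing $\kappa$ large, we find $\alpha\ge1$ such that
\begin{equation}\label{step0}
e^{-\alpha\Phi(\tau)}\mathcal I(s)\le e^{-3\alpha\Phi(\tau)}\mathcal I(t)+\E\int_s^t|Z|^2\,dr\qquad\text{for }s+\tau/2\le t\le T .
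\end{equation}
If $G_0=G$, this proves \eqref{step}.

\smallskip\noindent\textbf{Step 2. Localization.} Assume \eqref{loc}. Then $\mathcal I(t)=\E|\phi(t)|^2$ is nondecreasing, by It\^o's formula and \eqref{coer}. Let $t_1=s+\tau$, $\mathsf A=A(0)$ and $f=(\mathsf A-A(W))\phi$. The process $f$ vanishes outside $\mathcal K$, and $|f|\le C|\phi|$. By martingale representation,
\[
\phi(t_1)=\E\phi(t_1)+\int_0^{t_1}u(t)\,dW(t),\qquad f(r)=\E f(r)+\int_0^r\widetilde f(r,t)\,dW(t),
\]
where $\widetilde f$ also vanishes outside $\mathcal K$. It\^o's isometry gives
\[
\E\int_s^{t_1}\Big(|u(t)|^2+\int_t^{t_1}|\widetilde f(r,t)|^2dr\Big)dt\le C\,\mathcal I(t_1).
\]
Insert these representations in the mild form of $d\phi=(\mathsf A\phi-f)\,dt+Z\,dW$. As in \cite{HuP}, the stochastic Fubini theorem identifies
\[
Z(t)=e^{-(t_1-t)\mathsf A}u(t)+\int_t^{t_1}e^{-(r-t)\mathsf A}\widetilde f(r,t)\,dr
\]
almost everywhere in $(s,t_1)\times\Omega$. For $t\le s+\tau/2$ we apply Lemma \ref{lm:loc} to this formula. The inequalities of H\"older and Young then give
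\begin{align*}
\E\int_s^{s+\tau/2}|Z|^2dt&\le e^{C/\tau}\Big(\E\int_s^{t_1}|Z|^2_{G_0}dt\Big)^\theta\mathcal I(t_1)^{1-\theta}\\
&\le e^{-3\alpha\Phi(\tau)}\mathcal I(t_1)+e^{C_2\Phi(\tau)}\,\E\int_s^{t_1}|Z|^2_{G_0}dt .
\end{align*}
Together with \eqref{step0} at $t=s+\tau/2$, this yields \eqref{step} with $\alpha_1=\alpha+C_2$ and $\alpha_2=2\alpha+C_2$.

\smallskip\noindent\textbf{Step 3. Telescoping.} For $0<q<1$ we have $\Phi(q\tau)\le q^{-1}\log^2(e/q)\,\Phi(\tau)$. Choose $q$ so close to $1$ that $\alpha_1\Phi(q\tau)\le\alpha_2\Phi(\tau)$ for all $\tau\le1$. Let $\tau_j=(1-q)q^j\min\{T-s,1\}$, $s_0=s$ and $s_{j+1}=s_j+\tau_j$. By \eqref{step},
\[
e^{-\alpha_1\Phi(\tau_j)}\mathcal I(s_j)-e^{-\alpha_1\Phi(\tau_{j+1})}\mathcal I(s_{j+1})\le\E\int_{s_j}^{s_{j+1}}|Z|_{G_0}^2\,dt .
\]
Since $\mathcal I$ is bounded and $\Phi(\tau_j)\to\infty$, summing over $j$ completes the proof.
\end{proof}

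\section{Proofs of the Main Controllability Results}\label{sec4}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
For null controllability we may assume $T\le1$, since a null control can be extended by zero. As $h(0)=1$, Proposition \ref{obs} gives
\[
|\phi(0)|^2\le e^{C\Phi(T)}\,\E\int_0^T|Z|_{G_0}^2\,dt .
\]
So the linear map $\chi_{G_0}Z\mapsto-\ip{y_0}{\phi(0)}$ is well defined on a subspace of $L^2_{\mathcal F}(0,T;\HH)$, with norm at most $e^{C\Phi(T)}|y_0|$. Let $g$ represent it on the closure of that subspace. Then \eqref{cost} holds, and \eqref{dual} shows that $\E\ip{y(T)}{\phi_T}=0$ for all $\phi_T$. Hence $y(T)=0$ almost surely.

Now let $T>0$ be arbitrary. If the affine space of reachable states were not dense, then by \eqref{dual} some $\phi_T\ne0$ would have $\chi_{G_0}Z=0$. Proposition \ref{obs} gives $\mathcal I(s)=0$ for all $s<T$. Since $b$ may be taken arbitrarily large, $\phi(s)=0$ almost surely in both settings. By continuity $\phi_T=0$, a contradiction.
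\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Condition (iii) says that $\partial_\xi a(\cdot,\xi_*)$ is nonconstant for some $\xi_*$. For $n=1$ this is (H1), so (iii) implies (i) and (ii).

Suppose that $a=a^{(1)}(x)+a^{(2)}(\xi)$ with $a^{(2)}(0)=0$. An analytic semigroup does not vanish at any time, so there is $v$ with $e^{-TA(0)}v\ne0$. The process
\[
\phi(t)=\exp\Big(-\int_0^ta^{(2)}(W(r))\,dr\Big)\,e^{-(T-t)A(0)}v
\]
solves \eqref{adj} with $Z=0$. By \eqref{dual}, every control gives $\E\ip{y(T)}{\phi(T)}=\ip{y_0}{\phi(0)}$. The reachable states thus lie in a closed hyperplane, and this hyperplane misses $0$ when $y_0=\phi(0)$. Both (i) and (ii) fail.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
We work with the original operator $A(\xi)=-\partial_x^2-\sin\xi\cos x\ge0$. Let $e_j=\sqrt{2/\pi}\sin jx$, and let $\psi$ be the adapted $\HH_{k+1}$-valued solution of
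\[
\psi'=\pi_{k+1}A(W)\psi,\qquad\psi(0)=e_1 .
\]
Expand $\psi$ in powers of the potential by Duhamel's formula. The term of order $l$ lies in $\HH_{l+1}$ and has norm at most $e^{(k+1)^2t}t^l/l!$. For $t\le T\le1$ it follows that
\[
|(1-\pi_{k+1})A(W)\psi|\le|\ip{\psi}{e_{k+1}}|\le\delta:=e^{1+(k+1)^2T}\,\frac{T^k}{k!}.
\]
Let $g$ be a null control, with norm $\|g\|$. The energy identity gives $\E|y(t)|^2\le1+\|g\|^2$. It\^o's formula for $\ip y\psi$ then yields
\[
1=\E\int_0^T\ip{y}{(1-\pi_{k+1})A(W)\psi}\,dt\le\delta\,(1+\|g\|).
\]
Take $k=\lceil T^{-1}\log(1/T)\rceil$. For small $T$ we have $k!\ge(k/e)^k\ge T^{-k}$, and so
\[
\log\delta\le1+(k+1)^2T-2k\log(1/T)=-(1+o(1))\,\Phi(T).
\]
Hence $\|g\|\ge\delta^{-1}-1\ge e^{\Phi(T)/2}$ for small $T$.
\end{proof}

\end{document}
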